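# Identifying Latent Dynamics Using Imperfect Clamps

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear interventional state-space models (iSSMs) are known to be identifiable when latent transitions are Gaussian and stimulation clamps its targets perfectly. We ask how hard a clamp should be, and find that imperfect clamps carry information that perfect ones destroy. We prove that (i) finitely many imperfect clamps identify the latents up to permutation, scaling, and shift exactly when the design satisfies an explicit non-resonance condition. No noise model is needed, and targets and hardness may be unknown. In the same generality, finitely many perfect clamps never suffice. We then (ii) determine how many latents a given number of stimulation regimes can identify, and (iii) find the sharp rate at which rollout error controls latent error. With $k$ amplitudes per channel, this rate has a phase transition at hardness $1-1/k$. Below the threshold it is linear. Above it, the exponent depends on the dimension of a Cantor set generated by the protocol.

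## 1 Introduction

Stimulation rarely overrides a neural population completely. It may instead pull activity part of the way toward a set point, so that the new state retains a trace of the old one.

Identifiability theory for iSSMs treats complete override as the ideal. Nejatbakhsh & Wang (2025) used hard interventions to identify linear latent dynamics. Tolle et al. (2026) extended the guarantee to nonlinear dynamics and smooth injective emissions. In their proof, Gaussian noise of constant covariance reduces the ambiguity to an affine map, and interventions then fix the axes.

Tolle et al. also simulate clamps of hardness $\alpha$, from an additive drive ($\alpha=0$) to a perfect clamp ($\alpha=1$), to test the robustness of a model that assumes $\alpha=1$. Two of their other findings lack a quantitative theory: diverse amplitudes improve latent recovery, and rollout accuracy tracks latent accuracy.

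In this work, we treat hardness as an unknown parameter and ask what each value of it identifies. For $0<\alpha<1$, the clamps can do the work of the Gaussian assumption as well as their own. At both endpoints they cannot. The reason is that an imperfect clamp is an invertible contraction of its targets, and few smooth coordinate changes keep a contraction affine. A quantitative form of this rigidity links hardness, amplitude diversity, and rollout error.

## 2 Related Work

**Identifiability from distributional structure.** Most temporal guarantees restrict the transition law, for example to conditionally independent coordinates (Yao et al., 2022) or Gaussian regimes (Balsells-Rodas et al., 2024). We allow candidate models any weakly continuous Markov kernel.

**Identifiability via interventions.** CITRIS uses known targets and recovers latents up to component-wise maps (Lippe et al., 2022). In static models, Ahuja et al. (2023) obtain permutation, scaling, and shift from do-interventions and polynomial decoders. Buchholz et al. (2023) treat Gaussian latents, where imperfect interventions identify less than perfect ones. Cao et al. (2026) recover $D$ latents up to monotone maps from $\lceil\log_2(D+1)\rceil$ environments, using counterfactual pairs. We need neither paired data nor a parametric decoder.

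**Identifiability from mechanisms.** The closest work is Ahuja et al. (2022), who show that the remaining ambiguities are the maps intertwining true and candidate mechanisms. We use this principle. Their explicit result concerns affine dynamics with $D+1$ affinely independent offsets, under analyticity and a further regularity condition. Here only the clamp is affine, and our condition is necessary and sufficient.

The fact that smooth conjugacies between linear contractions are resonant polynomials is classical (Sternberg, 1957; see also Kvalheim & Revzen, 2021). Products like those in Section 4.1 also appear as coordinate changes of double vector bundles (Grabowski & Rotkiewicz, 2009). Our contributions are the exact criterion for non-commuting partial clamps observed through unknown dynamics, the design capacities, and the sharp stability law.

## 3 Methods

### 3.1 State Space Models with Imperfect Clamps

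Let $x_t\in\mathbb R^D$ be latent, and let $u_t\in\{0,1,\dots,U\}$ be an observed exogenous regime, such as a channel–amplitude pair. The model is

$$
y_t\sim P(\cdot\mid f(x_t)),\qquad z_t\sim K(x_t,\cdot),\qquad x_{t+1}=C_{u_t}(z_t). \tag{1}
$$

The Markov kernel $K$ describes the free dynamics, and observations are conditionally independent given the latents. The control regime has $C_0=\mathrm{id}$. For $u\ge1$,

$$
C_u(z)=\Lambda_uz+b_u,\qquad \Lambda_u=\operatorname{diag}(\lambda_{1u},\dots,\lambda_{Du}),\qquad \lambda_{iu}=1-\alpha_{iu}.
$$

The clamps are **imperfect** if, for each $(i,u)$, either $\alpha_{iu}=b_{iu}=0$ or $0<\alpha_{iu}<1$. In the second case $u$ *targets* latent $i$ and pulls it toward the *set point* $p_{iu}=b_{iu}/\alpha_{iu}$. Hardness is *uniform* if all targets of a regime share one value. With uniform hardness and additive noise, (1) is the simulation model in the appendix "Intervention Hardness" of Tolle et al.

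A *candidate* $(\hat f,\hat K,\hat C_u)$ is another model of the form (1) with the same observation kernel. It may use any $\hat\alpha_{iu}\in[0,1]$ and any offsets. It is *equivalent* to the true model if it gives the same law of observations for each input sequence of the experiment.

### 3.2 Theoretical Results

**Definition 1 (Weights and resonances).** The *weight* of latent $i$ is the vector $w_i=(-\log\lambda_{iu})_{u=1}^U$. Latent $i$ is *anchored* if all regimes that target it have the same set point $p_i$. A *resonance* is a pair $(i,n)$, where $n\in\mathbb N_0^D$ is supported on anchored latents, such that

$$
w_i=\sum_j n_jw_j,\qquad \sum_jn_j\ge2.
$$

We make three assumptions.

**(A1) Observation model.** The observation kernel is bounded complete: it maps no nonzero finite signed measure to zero. The emissions $f,\hat f$ are $C^r$ embeddings with the same image. Here $r\ge1$ is an integer with $rw_{ju}\ge\max_iw_{iu}$ whenever $u$ targets $j$.

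**(A2) Continuity and support.** The kernels $K,\hat K$ are weakly continuous. Each regime, including $u=0$, is applied at some time when $x_t$ has full support.

**(A3) Non-degenerate dynamics.** The identity is the only $C^1$ diffeomorphism of $\mathbb R^D$ that preserves $K(x,\cdot)$ for every $x$.

For uniform hardness, $r=1$ suffices. Assumption (A3) concerns only the true model. It covers the dynamics of Tolle et al., which are case (a) below, and many others.

**Proposition 1 (Non-degenerate dynamics).** *Assumption (A3) holds in each of these cases.*

- *(a) $K(x,\cdot)=\mathcal N(g(x),Q)$ with $Q\succ0$, where $g$ is $C^1$ with invertible Jacobian at some point.*
- *(b) $K(x,\cdot)$ is the law of $g(x)+\xi$, where $g$ has dense range and $\xi$ has any fixed law, including $\xi=0$.*
- *(c) The transition densities are continuous and positive, and every point is the unique mode of one of them. An example is $\mathcal N(g(x),Q(x))$ with $g$ onto and $Q(x)\succ0$.*

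Write $\psi=\hat f^{-1}\circ f$. The model is *identifiable* if, for every equivalent candidate, $\psi$ is a permutation, scaling, and shift.

**Theorem 2 (Identifiability under imperfect clamps).** *Under (A1)–(A3), a model with imperfect clamps is identifiable if and only if*

1. *the weights $w_1,\dots,w_D$ are nonzero and pairwise distinct, and*
2. *there is no resonance.*

*Under condition 1 alone, the maps $\psi$ that arise from equivalent candidates are exactly*

$$
\psi_{\pi(i)}(x)=c_i+m_ix_i+\sum_{n:\,(i,n)\text{ is a resonance}}c_{i,n}\prod_{j\text{ anchored}}(x_j-p_j)^{n_j}, \tag{2}
$$

*where $\pi$ is a permutation and every $m_i\ne0$.*

In the identifiable case, the emission, dynamics, targets, hardness, and set points are all recovered in the corresponding coordinates. The conclusion fails at both ends of the hardness scale.

**Proposition 3 (Failure at the endpoints).** *Fix any dynamics and emission. A model with finitely many perfect clamps is never identifiable. If $D>\binom U{\lfloor U/2\rfloor}$, it is not even identifiable up to permutation and component-wise maps. A model with additive drives is never identifiable when $D\ge2$.*

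This is consistent with Tolle et al., whose candidates must have Gaussian transitions. Proofs are in Appendix A.

### 3.3 Evaluation Metrics

To isolate what the clamps contribute, we measure errors under deterministic dynamics $g$ and $\hat g$. Trials start from a random state $x$ such that $z=g(x)$ is uniform on $[0,1]^D$. We write $\|\cdot\|$ for the $L^2$ norm.

**Rollout error** is the largest one-step prediction error over all regimes, including control:

$$
R=\max_u\big\|\psi(C_u(g(x)))-\hat C_u(\hat g(\psi(x)))\big\|.
$$

If $\hat f$ is bi-Lipschitz, this is comparable to the error in predicting the noiseless observations.

**Latent error** is the residual after alignment:

$$
\mathcal E^2=\min_\pi\sum_i\min_{c,m\in\mathbb R}\|\psi_{\pi(i)}(z)-c-mz_i\|^2 .
$$

## 4 Results

### 4.1 Counting the Latents That a Design Can Identify

Suppose hardness is uniform, and call the set $S_i$ of regimes that target latent $i$ its *signature*. Condition 1 says that signatures are nonempty and distinct. This is the unordered pairs condition of Tolle et al., together with the requirement that every latent is targeted. Condition 2 says that **no signature is a disjoint union of two or more signatures of anchored latents**.

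For example, let one regime damp latents $\{1,3\}$ toward zero and another damp $\{2,3\}$. The unordered pairs condition holds, yet no data distinguish $x_3$ from $x_3+x_1x_2$. Using every channel at two amplitudes removes all such ambiguities, because no targeted latent remains anchored.

**Corollary 4 (Capacity).** *With $U$ regimes of uniform hardness in $(0,1)$, the largest identifiable dimension is $2^U-U$. If every latent is anchored, as in suppression toward a fixed baseline, and $U\ge18$, it is*

$$
\sum_{t=m+1}^{2m+1}\binom Ut,\qquad m=\lfloor U/3\rfloor .
$$

The second count comes from a problem of Erdős on partition-free families, solved by Kleitman (1968) and Frankl & Kupavskii (2019). Graded hardness removes these limits. For example, distinct hardnesses in $[1/2,3/4)$ satisfy Theorem 2 with $U=1$ and $r=2$.

### 4.2 Certifying Latent Recovery from Rollouts

Give each latent its own channel, with hardness $\alpha$ and $k\ge2$ equally spaced set points. Regime $(i,a)$ changes only coordinate $i$:

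$$
z_i\mapsto(1-\alpha)z_i+\alpha\,\frac a{k-1},\qquad a=0,\dots,k-1 .
$$

A candidate may choose the targets and hardnesses of each channel freely, with offsets affine in the amplitude $a$. Fix an integer $s\ge2$ and a bound $L\ge2$. Let $\omega(\varepsilon)$ be the supremum of $\mathcal E$ over candidates with $R\le\varepsilon$ that satisfy $\|\psi\|_{C^s}\le L$ and $\|J_\psi^{-1}\|_{\rm op}\le L$ on the cube. Here the $C^s$ norm is the largest absolute partial derivative of order at most $s$.

**Theorem 5 (Sharp stability).** *For $0<\alpha<1$, we have $\omega(\varepsilon)\asymp\varepsilon^\theta$ as $\varepsilon\to0$, where*

$$
\theta=\begin{cases}
1,&\alpha<1-1/k,\\[1mm]
\dfrac{2s}{2s+1},&\alpha=1-1/k,\\[3mm]
\dfrac{2(s-1)}{2s+1-d},&\alpha>1-1/k,
\end{cases}
\qquad d=\frac{\log k}{-\log(1-\alpha)} .
$$

*The constants depend only on $D,k,\alpha,s,L$. For $\alpha=1$, we have $\omega(0)>0$.*

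The three cases correspond to whether the $k$ clamped copies of $[0,1]$ overlap, touch, or leave gaps. In the last case, $d$ is the dimension of the Cantor set obtained by iterating the clamps. A distortion can be copied into the gaps at many scales, so that only the finest scale shows up in rollouts.

For $k=s=2$, the exponent is $1$ at $\alpha=0.4$, $4/5$ at $\alpha=0.5$, and $4/9$ at $\alpha=0.75$. The proof is in Appendix B.

## 5 Discussion

**Implications for experimental design.** When the noise law is uncertain, it is worth fitting hardness as a parameter, because an imperfect clamp is itself a source of identifiability. Harder clamps need more amplitudes. In Theorem 5, rollout error bounds latent error linearly exactly when $k(1-\alpha)>1$. A clamp of hardness $0.9$ therefore needs eleven amplitudes.

**Limitations.** Our clamps are affine and act after the process noise, as in the hardness simulations of Tolle et al. Their main model adds noise after the clamp, which we do not treat. Theorem 5 concerns deterministic one-step rollouts and equally spaced set points that span the visited region. All results are population statements, and we report no experiments.

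## A Identifiability Proofs

We write $T_\#\mu$ for a pushforward and $e_i$ for a standard basis vector.

### A.1 Step 1: Identification of the Transitions

For a shared bounded complete observation kernel, the law of $(y_t)$ determines that of $(f(x_t))$ (Tolle et al., 2026, Proposition 1). An equivalent candidate therefore satisfies

$$
(\psi\circ C_u)_\#K(x,\cdot)=(\hat C_u)_\#\hat K(\psi(x),\cdot) \tag{3}
$$

for almost every state at which $u$ is applied. By (A2), this holds for all $x$ and $u$.

### A.2 Step 2: Separating the Clamps from the Dynamics

At $u=0$, equation (3) gives $\hat K(\psi(x),\cdot)=\psi_\#K(x,\cdot)$. Substituting back shows that

$$
T=C_u^{-1}\circ\psi^{-1}\circ\hat C_u\circ\psi
$$

preserves every $K(x,\cdot)$.

If $\hat C_u$ were singular, the image of $T$ would be a closed proper subset carrying all these laws. A nontrivial diffeomorphism supported in a ball outside that set would contradict (A3). So $T$ is a diffeomorphism, and (A3) gives $T=\mathrm{id}$. That is,

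$$
\psi\circ C_u=\hat C_u\circ\psi\qquad\text{for all }u. \tag{4}
$$

Conversely, let a smooth diffeomorphism $\psi$ satisfy (4). Set $\hat f=f\circ\psi^{-1}$, and transport $K$ and the initial law by $\psi$. The resulting candidate is equivalent. This direction holds for clamps of any hardness.

*Proof of Proposition 1.* Let a $C^1$ diffeomorphism $T$ preserve every $K(x,\cdot)$. In cases (a) and (c), the transition densities satisfy

$$
p(z\mid x)=p(Tz\mid x)\,|\det J_T(z)|\qquad\text{for all }x,z.
$$

In (a), the means $g(x)$ fill an open set. Taking logarithms and differentiating in the mean gives $Tz=z$.

In (c), suppose $Tz\ne z$. A transition with mode $z$ gives $|\det J_T(z)|>1$. One with mode $Tz$ gives $|\det J_T(z)|<1$, a contradiction.

In (b), take a continuous compactly supported $\varphi$ and put $v=\varphi\circ T-\varphi$, which also has compact support. Then $\mathbb E\,v(m+\xi)=0$ for a dense set of $m$, hence for all $m$. The characteristic function of $\xi$ is nonzero near the origin, so the Fourier transform of $v$ vanishes there. That transform is entire, so $v=0$. Since $\varphi$ was arbitrary, $T=\mathrm{id}$. ∎

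### A.3 Step 3: Solving the Intertwining Equations

**Lemma 6.** *Assume condition 1 of Theorem 2. Let $\Omega$ be $\mathbb R^D$, or a product of nondegenerate closed intervals containing the set points. If $\psi:\Omega\to\mathbb R^D$ is $C^r$, has invertible Jacobian everywhere, and satisfies (4), then it has the form (2).*

*Proof.* Differentiating (4) at a fixed point of $C_u$ in $\Omega$ shows that $\hat\Lambda_u$ and $\Lambda_u$ are similar. Thus $\hat\lambda_{lu}\ge\min_i\lambda_{iu}>0$. Fix a component $\phi=\psi_l$, so that

$$
\phi\circ C_u=\hat\lambda_{lu}\phi+\hat b_{lu}. \tag{5}
$$

**The component is a polynomial.** Fix $j$ and a regime $u$ that targets it. Differentiating (5) $r$ times in $x_j$ and iterating gives

$$
\partial_j^r\phi(x)=q^m(\partial_j^r\phi)(C_u^mx),\qquad q=\lambda_{ju}^r/\hat\lambda_{lu}.
$$

The choice of $r$ gives $0<q\le1$. As $m\to\infty$, the point $C_u^mx$ converges to a limit that does not depend on $x_j$. Hence $\partial_j^r\phi$ does not depend on $x_j$.

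So $\phi$ is a polynomial of degree at most $r$ in each variable separately. Lagrange interpolation, one variable at a time, shows that it is a polynomial. In particular, (5) extends to $\mathbb R^D$.

**Unanchored latents enter linearly.** Let $V$ be the linear space of vectors $v$ for which $\partial_v\phi$ is constant. Differentiating (5) shows that $\Lambda_uV\subseteq V$. Because the weights are distinct, each coordinate projection is a polynomial in $\Lambda_1,\dots,\Lambda_U$. Hence $v\in V$ and $v_j\ne0$ imply $e_j\in V$.

Let regimes $u,u'$ target $j$ with different set points. The difference $v=C_uC_{u'}x-C_{u'}C_ux$ is constant, and

$$
v_j=\alpha_{ju}\alpha_{ju'}(p_{ju}-p_{ju'})\ne0 .
$$

By (5), $\phi(C_uC_{u'}x)-\phi(C_{u'}C_ux)$ is a constant $c$. Thus $\phi(y+tv)=\phi(y)+tc$ for all $y$ and all integers $t$. Since $\phi$ is a polynomial, this holds for all real $t$. So $v\in V$, and therefore $e_j\in V$.

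**Only resonant terms remain.** We can now write

$$
\psi_l(x)=c_l+\sum_jM_{lj}x_j+\sum_{|n|\ge2}c_{l,n}(x-p)^n,
$$

with each multi-index $n$ supported on anchored latents. Modulo constants, the nonconstant terms are linearly independent. Composition with $C_u$ multiplies them by $\exp(-w_{ju})$ and $\exp(-\sum_jn_jw_{ju})$, respectively.

Put $\hat w_l=(-\log\hat\lambda_{lu})_u$. By (5), $M_{lj}\ne0$ forces $w_j=\hat w_l$, and $c_{l,n}\ne0$ forces $\sum_jn_jw_j=\hat w_l$. Each row of $M$ therefore has at most one nonzero entry.

Finally, $M$ is the Jacobian of $\psi$ at any point whose anchored coordinates equal their set points, so it is invertible. It is thus a scaled permutation matrix, and (2) follows. ∎

*Proof of Theorem 2.* Under condition 1, Steps 1–3 give (2).

Conversely, consider any map of the form (2). In a resonance $(i,n)$, every $j$ with $n_j>0$ has $\|w_j\|_1<\|w_i\|_1$, and there are finitely many resonances. So the map is a triangular polynomial diffeomorphism, up to permutation. It satisfies (4) with

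$$
\hat\lambda_{\pi(i)u}=\lambda_{iu},\qquad \hat b_{\pi(i)u}=m_ib_{iu}+\alpha_{iu}c_i .
$$

It therefore defines an equivalent candidate. Under condition 1, identifiability is thus equivalent to condition 2.

It remains to show that condition 1 is necessary. If $w_j=0$, then $\psi(x)=x+x_j^3e_j$ commutes with every clamp. If $w_i=w_j$ with $i\ne j$, then $\psi(x)=x+x_je_i$ satisfies (4) with $\hat\Lambda_u=\Lambda_u$ and $\hat b_u=\psi(b_u)$. ∎

### A.4 Endpoints and Capacity

*Proof of Proposition 3.* For perfect clamps, choose a nonzero smooth compactly supported $h$ with $|h'|\le1/2$ that vanishes at all set points of latent $i$. Then $x\mapsto x+h(x_i)e_i$ is a non-affine diffeomorphism commuting with every clamp.

If $D>\binom U{\lfloor U/2\rfloor}$, Sperner's theorem gives $i\ne j$ with $S_j\subseteq S_i$. The diffeomorphism $x\mapsto x+h(x_i)\sin(x_j)e_i$ then commutes with every clamp. Indeed, each regime either sends $x_i$ to a zero of $h$ or leaves both $x_i$ and $x_j$ unchanged.

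For additive drives, every invertible linear $\psi$ satisfies (4) with $\hat b_u=\psi(b_u)$. ∎

*Proof of Corollary 4.* Suppose $q$ signatures are singletons. Their latents are anchored, so the $2^q-q-1$ unions of at least two of them are forbidden. Hence

$$
D\le q+(2^U-U-1)-(2^q-q-1)\le2^U-U,
$$

using $2^q\ge2q$. To attain the bound, take one singleton and all sets of size at least two, with $p_{iu}=u$. Only one latent is then anchored.

If all latents are anchored, the signatures contain no two disjoint sets together with their union. Such a family has at most $\sum_{t=m+1}^{2m+1}\binom Ut$ members. This is the theorem of Kleitman (1968) for $U=3m+1$, and Theorem 2 of Frankl & Kupavskii (2019) for $U\in\{3m,3m+2\}$ with $m\ge6$. The sets of sizes $m+1,\dots,2m+1$ attain the bound, because a disjoint union of two or more of them has at least $2m+2$ elements. ∎

## B Proof of Theorem 5

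### B.1 Setup

The case $\alpha=1$ follows from the first construction in Proposition 3, with $h$ supported in $(0,1)$ and $\|h\|_{C^s}\le1/2$. Now let $0<\alpha<1$, and put

$$
\lambda=1-\alpha,\qquad \tau=\frac{\alpha}{k-1},\qquad C_a(x)=\lambda x+a\tau .
$$

The three cases are $k\lambda>1$, $k\lambda=1$, and $k\lambda<1$. Equivalently, $\lambda>\tau$, $\lambda=\tau$, and $\lambda<\tau$.

**Reduction for upper bounds.** Let $r_u$ be the vector inside the norm defining $R$. Then $\psi(C_uz)-\hat C_u\psi(z)=r_u-\hat\Lambda_ur_0$, which has norm at most $2\varepsilon$.

For all sufficiently small $\varepsilon$, the candidate coordinates can be permuted and reflected so that

$$
\partial_i\psi_i\ge1/(2L)\quad\text{on the cube, for every }i. \tag{6}
$$

Otherwise, take counterexamples with $\varepsilon\to0$. Their clamp parameters are bounded. Along a subsequence these converge, and $\psi$ converges in $C^1$ by Arzelà–Ascoli. The limit satisfies (4) on the cube and has $\|J_\psi^{-1}\|_{\rm op}\le L$. No latent is anchored, so Lemma 6 makes the limit a permutation, scaling, and shift. Its scales are at least $1/L$ in absolute value, a contradiction.

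Fix $i$. Write $x$ for coordinate $i$, $\zeta$ for the other coordinates, and $\phi=\psi_i$. Let $C_a$ act on $x$ alone. For constants $\hat\lambda\in[0,1]$, $\beta$, and $\beta'$,

$$
\Delta_a:=\phi\circ C_a-\hat\lambda\phi-\beta-\beta'a,\qquad\|\Delta_a\|\le2\varepsilon . \tag{7}
$$

It suffices to show that $\phi$ is within $O(\varepsilon^\theta)$ of an affine function of $x$.

**Reduction for lower bounds.** Take $\psi(z)=z+h(z_1)e_1$ with $\|h\|_{C^s(\mathbb R)}\le1/2$, and set $\hat g=\psi\circ g\circ\psi^{-1}$. Keep the true clamps on all channels but the first. This candidate is admissible, and $R=\max_a\|\Delta_a\|$ with $\phi(x)=x+h(x)$.

Any non-identity permutation leaves a residual bounded away from zero. So $\mathcal E$ is at least a constant times the distance from $h$ to the affine functions. Since $\omega$ is monotone, it suffices to give examples along a geometric sequence of values of $\varepsilon$.

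### B.2 A Covering Inequality

**Lemma 7.** *If $k\lambda\ge1$, every $h\in L^2[0,1]$ satisfies $\|h\|^2\lesssim\sum_a\|h\circ C_a-\lambda h\|^2$.*

*Proof.* Let $Y$ be uniform on $[0,1]$, and write $Y=t+l\tau$ with $t\in[0,\tau)$ and $l$ an integer. Let $m\ge1$ be the number of points of $t+\tau\mathbb Z$ in $[0,\lambda]$. Since $1=\lambda+(k-1)\tau$, the index $l$ is uniform on $\{0,\dots,m+k-2\}$ given $t$.

Realize $l=\lfloor(m+k-1)W\rfloor$ with $W$ uniform on $[0,1)$ given $t$, and put $j=\lfloor mW\rfloor$. Then $A=l-j$ lies in $\{0,\dots,k-1\}$. The variable $X=(t+j\tau)/\lambda$ lies in $[0,1]$, satisfies $Y=C_AX$, and has density $\lambda(m+k-1)/m$.

From $\lambda<(m+1)\tau$ we get $\lambda\le(m+1)/(m+k)$. Therefore

$$
\lambda^2\,\frac{m+k-1}m\le\frac{(m+1)^2(m+k-1)}{m(m+k)^2}\le\frac{(m+1)^3}{m(m+2)^2}\le1,
$$

so the density of $X$ is at most $1/\lambda$. Taking norms in $h(Y)=\lambda h(X)+(h\circ C_A-\lambda h)(X)$ gives

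$$
\|h\|\le\sqrt\lambda\,\|h\|+\lambda^{-1/2}\Big(\sum_a\|h\circ C_a-\lambda h\|^2\Big)^{1/2}.\qquad∎
$$

Apply the lemma, for each $\zeta$, to $h=\phi-\beta/(1-\lambda)-\beta'x/\tau$. Since $h\circ C_a-\lambda h=\Delta_a+(\hat\lambda-\lambda)\phi$, integration over $\zeta$ gives

$$
\|h\|\lesssim\varepsilon+|\hat\lambda-\lambda| . \tag{8}
$$

For $k\lambda\ge1$, it remains to bound the error in hardness. In the next two upper bounds, fix a value of $\zeta$ at which $\sum_a\|\Delta_a(\cdot,\zeta)\|^2\le4k\varepsilon^2$.

### B.3 Overlapping Images: $k\lambda>1$

**Upper bound.** Choose $\kappa>0$ with $\lambda(1-2\kappa)>\tau$, and let $I=[\kappa,1-\kappa]$. The intervals $C_a(\operatorname{int}I)$ cover $I$. Take smooth $\chi_a\ge0$, compactly supported in these intervals, with $\sum_a\chi_a=1$ on $I$. The operator

$$
\mathcal P\rho=\lambda\sum_a(\chi_a\rho)\circ C_a
$$

preserves smooth probability densities supported in $I$.

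We find a fixed point by the method of Lasota & Yorke (1973). For $j\ge1$, Leibniz's rule gives

$$
\|(\mathcal P\rho)^{(j)}\|_{L^1}\le\lambda^j\|\rho^{(j)}\|_{L^1}+c_j\sum_{l<j}\|\rho^{(l)}\|_{L^1}.
$$

By induction on $j$, each derivative of the iterates of a smooth density stays bounded in $L^1$, and hence uniformly. A subsequence of their Cesàro means therefore converges to a smooth density $\rho=\mathcal P\rho$, which does not depend on the candidate.

Put $\rho_a=\lambda(\chi_a\rho)\circ C_a$. Then $\sum_a\rho_a=\rho$ and $\int\rho_a(\phi\circ C_a)'=\lambda\int\chi_a\rho\phi'$. Differentiating (7) and integrating by parts gives

$$
(\lambda-\hat\lambda)\int\rho\phi'=\sum_a\int\rho_a\Delta_a'=-\sum_a\int\rho_a'\Delta_a=O(\varepsilon).
$$

By (6), $|\hat\lambda-\lambda|\lesssim\varepsilon$. Now (8) gives the claim.

**Lower bound.** Keep the true clamps and let $h$ be a small multiple $\gamma$ of a fixed bump function. Then $R\lesssim\gamma$ and $\mathcal E\gtrsim\gamma$.

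### B.4 Touching Images: $k\lambda=1$

**Upper bound.** Here $C_a(1)=C_{a+1}(0)$, so (7) telescopes:

$$
\sum_a\big(\Delta_a(1)-\Delta_a(0)\big)=(1-k\hat\lambda)\big(\phi(1)-\phi(0)\big).
$$

Taylor's theorem and equivalence of norms on polynomials of degree below $s$, applied on intervals of length $\ell\le1$, give $\|\Delta_a\|_\infty\lesssim\ell^{-1/2}\varepsilon+\ell^s$. Take $\ell=\varepsilon^{2/(2s+1)}$. By (6), $|\hat\lambda-\lambda|\lesssim\varepsilon^{2s/(2s+1)}$, and (8) gives the claim.

**Lower bound.** Let $\sigma_N(x)=-\sum_{m=1}^N\sin(2\pi mx)/(\pi m)$. This is the Fourier partial sum of $x-\frac12$, with $L^2$ error $O(N^{-1/2})$. Define

$$
H_n(x)=\sum_{j=1}^n\lambda^{j-1}\sigma_{k^{n-j}}(k^jx).
$$

Since $kC_a(x)=x+a$, we have $H_n\circ C_a=\sigma_{k^{n-1}}+\lambda H_{n-1}$. Summing term by term gives

$$
\|H_n\|\lesssim1,\qquad\|H_n\|_{C^s}\lesssim k^{ns},\qquad\|H_n-H_{n-1}\|\lesssim\sum_{j\le n}k^{-j}k^{-(n-j)/2}\lesssim k^{-n/2}.
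$$

Take $h=\gamma H_n$ with $\gamma=ck^{-ns}$ and $c$ small. Give the candidate the clamps $\hat x\mapsto(\lambda+\gamma)\hat x+a\tau-\gamma/2$. Then

$$
\Delta_a=\gamma\big(\sigma_{k^{n-1}}-x+\tfrac12\big)+\gamma\lambda(H_{n-1}-H_n)-\gamma^2H_n,
$$

so $R\lesssim k^{-n(s+1/2)}$.

The function $k\sin(2\pi kx)-\sin(2\pi x)$ is orthogonal to affine functions and has inner product $-k/(2\pi)$ with $H_n$. Hence $\mathcal E\gtrsim k^{-ns}$, as required.

### B.5 Disjoint Images: $k\lambda<1$

For a word $\mathbf a=(a_1,\dots,a_n)$, write $C_{\mathbf a}=C_{a_1}\circ\dots\circ C_{a_n}$. Put

$$
\varepsilon_n=\lambda^{ns}(k\lambda)^{n/2},\qquad\eta_n=\lambda^{n(s-1)} .
$$

Since $k=\lambda^{-d}$, we have $\eta_n=\varepsilon_n^\theta$.

**Upper bound.** Let $n$ be the largest integer with $\varepsilon_n\ge\varepsilon$. Iterating (7) gives

$$
\phi\circ C_{\mathbf a}=\hat\lambda^n\phi+\text{const}+E_{\mathbf a},\qquad E_{\mathbf a}=\sum_{m=1}^n\hat\lambda^{m-1}\Delta_{a_m}\circ C_{(a_{m+1},\dots,a_n)} . \tag{9}
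$$

Distinct words of length $j$ map $[0,1]$ to disjoint intervals. So the average of $\|\Delta_a\circ C_{\mathbf b}\|^2$ over these words is at most $(k\lambda)^{-j}\|\Delta_a\|^2$. By Minkowski's inequality, some word of length $n$ satisfies

$$
\|E_{\mathbf a}\|\le2\varepsilon\sum_{j<n}(k\lambda)^{-j/2}\lesssim\lambda^{ns}.
$$

Fix this word. By (6) and the $C^1$ bound, the distance to the functions of $\zeta$ alone is $\asymp1$ for $\phi$ and $\asymp\lambda^n$ for $\phi\circ C_{\mathbf a}$. Since $s\ge2$, equation (9) gives $\hat\lambda^n\asymp\lambda^n$ for large $n$. In particular, $\hat\lambda\to\lambda$ uniformly over candidates as $\varepsilon\to0$.

By Taylor's theorem, $\phi\circ C_{\mathbf a}$ is within $O(\lambda^{ns})$ of a polynomial in $x$ of degree below $s$, with coefficients depending on $\zeta$. Dividing (9) by $\hat\lambda^n$ shows that $\|\phi-P\|\lesssim\eta_n$ for some $P=\sum_{j<s}c_j(\zeta)x^j$. Composition with $C_a$ is bounded on $L^2$, and $\varepsilon\le\eta_n$, so

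$$
\|P\circ C_a-\hat\lambda P-\beta-\beta'a\|\lesssim\eta_n . \tag{10}
$$

Comparing coefficients at $a=0$ gives

$$
\|(1-\hat\lambda)c_0-\beta\|\lesssim\eta_n,\qquad\|(\lambda^j-\hat\lambda)c_j\|\lesssim\eta_n\quad(j\ge2).
$$

Since $\hat\lambda\to\lambda$, the function $c_0$ is within $O(\eta_n)$ of a constant, and $\|c_j\|\lesssim\eta_n$ for $j\ge2$. Subtracting the cases $a=1$ and $a=0$ of (10) then gives $\|\tau c_1-\beta'\|\lesssim\eta_n$. Thus $\phi$ is within $O(\eta_n)=O(\varepsilon^\theta)$ of an affine function of $x$.

**Lower bound.** The gap $G=(\lambda,\tau)$ meets none of the intervals $C_a[0,1]$. Hence the sets $C_{\mathbf a}(G)$ are pairwise disjoint over all finite words, including the empty word.

Choose a nonzero smooth $\varphi$, compactly supported in $G$ and orthogonal to $1$ and $x$, with $\|\varphi\|_{C^s}\le1/2$. Define

$$
F_n=\sum_{|\mathbf a|\le n}\lambda^{|\mathbf a|}\,\varphi\circ C_{\mathbf a}^{-1},\qquad h=\eta_nF_n .
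$$

For $j\le s$, the $j$-th derivative of a summand carries the factor $\lambda^{|\mathbf a|(1-j)}\le1/\eta_n$. The supports are disjoint, so $\|h\|_{C^s}\le1/2$.

On $[0,1]$ we have $F_n\circ C_a=\lambda F_{n-1}$. Keeping the true clamps therefore gives

$$
R=\lambda\eta_n\|F_n-F_{n-1}\|=\lambda\eta_n\lambda^n(k\lambda)^{n/2}\|\varphi\|=\lambda\|\varphi\|\,\varepsilon_n .
$$

Finally, $h$ is orthogonal to affine functions, so $\mathcal E\gtrsim\|h\|\ge\|\varphi\|\,\eta_n=\|\varphi\|\,\varepsilon_n^\theta$. This completes the proof of Theorem 5. ∎
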